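\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Vv}{\mathcal V}
\newcommand{\Vc}{V_{\rm c}}
\newcommand{\Vp}{V_{\rm p}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sch}{sc}
\DeclareMathOperator{\sg}{sign}

\begin{document}

\title{The Price of Continuity in Hands-off Control\\ with State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine asymptotically how sparse a continuous control can be under
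state constraints. The plant is linear, controllable and single-input, the
input is bounded, the end states are prescribed, and there are finitely many
smooth convex state constraints. The problem is assumed strictly feasible.
We prove that the shortest support of a feasible control with rise time
$\delta$ has length
\[
 V+\tfrac{r+1}{r}\,\Gamma\,(\kappa\delta)^{r/(r+1)}+o(\delta^{r/(r+1)})
 \qquad(\delta\to0).
\]
Here $V$ is the minimum $L^1$ norm, $r$ is the lowest order of the
constraints, $\kappa$ depends only on the modulus of continuity, and
$\Gamma\ge0$ is given by an explicit formula in the solutions and multipliers
of the $L^1$ problem. Nothing is assumed about uniqueness or about the contact
set. We also find the limiting pulse frequency of the sparsest controls, and
show that the best bang-off-bang control with at most $N$ pulses exceeds $V$
by $(\Gamma^{r+1}/r+o(1))N^{-r}$. For a bound on one output of a plant with
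nonsingular state matrix, $\Gamma>0$ exactly when no maximum hands-off control
exists. Whenever $\Gamma>0$, the supports of the CLOT and elastic net controls
stay away from the optimum, uniformly in their weights. Examples show that
they can miss it by an arbitrarily large factor, and that every exponent
$r/(r+1)$ occurs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sparse solution $z$ of an underdetermined linear system is usually computed
by minimizing a convex penalty in place of the number of nonzero entries.
LASSO \cite{Tib} uses $\|z\|_1$. The elastic net (EN) \cite{ZH} adds
$\lambda\|z\|_2^2$, and the CLOT (Combined $L$-One and Two) penalty \cite{ACV}
adds $\lambda\|z\|_2$. The added term makes the solution more regular, at some
cost in sparsity.

The same exchange occurs in control. A maximum hands-off control \cite{NQN}
performs a given state transfer with $|u|\le1$ and with the shortest possible
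support. Without state constraints, such controls are the $L^1$-optimal
controls that take only the values $0,\pm1$; see \cite{NQN,IN,CNQR}, the robust
version in \cite{GK}, and the survey \cite{survey}. They are in general
discontinuous, and an EN cost was used in \cite{NQN} to remove the jumps.
Challapalli, Nagahara and Vidyasagar \cite{CNV} used the CLOT cost for the same
purpose, and added the state constraint $\|x\|_2\le\theta$. They state an
$O(\sqrt h)$ bound on the increments of the control at sampling period $h$, and
their experiments rank LASSO, CLOT and EN by length of support.

Behind that comparison lies a question that does not refer to any penalty.
\emph{Among all feasible controls with a prescribed modulus of continuity, how
short can the support be, and what do the best controls look like?} We answer
it in the limit of small rise time $\delta$, for strictly feasible single-input
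linear problems with smooth convex state constraints.

A state constraint changes the nature of the answer. Without one, each
switching in a nondegenerate problem costs a fixed multiple of $\delta$
(Proposition~\ref{prop:free}). Along the boundary of a constraint, however, the
$L^1$-optimal control can take intermediate values, and a sparse control has to
imitate these by pulses. Frequent pulses waste time on ramps. Infrequent pulses
make the state ripple, which keeps its mean away from the boundary. For
constraints of order $r$, the balance is struck at an excess support of order
$\delta^{r/(r+1)}$. Theorem~\ref{thm:main} gives the exact coefficient, with a
lower bound that covers all feasible controls having the given modulus.
Theorems~\ref{thm:shape} and~\ref{thm:pulses} give the optimal pulse frequency
and the exact cost of a limit on the number of pulses.
Theorem~\ref{thm:clot} shows that if the coefficient is positive, then no
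choice of weight brings CLOT or EN close to the optimum.

The closest quantitative results that we know are upper bounds, proved for
nonlinear systems. Sager, Bock and Diehl \cite{SBD} round a relaxed control on
a grid of size $h$ with state error $O(h)$, so that state constraints hold up
to that error. Caponigro, Ghezzi, Piccoli and Tr\'elat \cite{CGPT} penalize
total variation and bound the resulting loss when switchings accumulate at the
final time. Under state constraints they prove convergence of a related
penalization, without a rate. We know of no earlier sharp rate or constant for
the problems studied here. Our controls satisfy all constraints exactly. We
also do not assume finitely many junctions with the boundary, an assumption
that can fail for constraints of higher order \cite{Rob,Wang}.

Two ideas in the proof come from other subjects. The blow-up on moving windows
follows the analysis of fine periodic patterns by M\"uller \cite{Mul} and
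Alberti and M\"uller \cite{AM}. The optimality of equally spaced pulses on a
circle (Lemma~\ref{lem:periodic}) is an extremal property of perfect splines.
Results of this type are due to Zhensykbaev and to Pinkus \cite{Pin}, among
others, and to Babenko \cite{Bab} for nonsymmetric splines. We prove the
version that we need by their translation argument.

Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:pwm} defines
the constant $\Gamma$. The main theorems are in Section~\ref{sec:limit}.
Section~\ref{sec:free} treats the unconstrained case for comparison,
Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.
The proofs are in the appendices.

\subsection*{Notation}

We write $|E|$ for Lebesgue measure and $|x|$ for the Euclidean norm. For a
signal $u$ on $[0,T]$, $\|u\|_p$ is its $L^p$ norm, $\|u\|_0=|\{u\ne0\}|$, and
$u^\pm=\max(\pm u,0)$. Weak convergence in $L^2$ is written $\rightharpoonup$.
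For a step function $w$, $|dw|$ is its variation measure on the interior of its
domain, and $\Var w$ is the mass of that measure. The \emph{jet} of a function
$Y$ is $(Y,Y',\dots,Y^{(r-1)})$, with $r$ as in \eqref{eq:order} below.

\section{Problem Formulation}\label{sec:form}

Let $x_u$ denote the solution of
\[
 \dot x=Ax+Bu,\qquad x(0)=\xi,\qquad x(t)\in\R^n,\quad u(t)\in\R .
\]
Fix $T>0$, a target $\zeta\in\R^n$, and smooth convex functions
$g_1,\dots,g_q:\R^n\to\R$. Put
\begin{align*}
 \U&=\{u:\ \|u\|_\infty\le1,\ x_u(T)=\zeta\},\\
 \F&=\{u\in\U:\ g_i(x_u(t))\le0\text{ for all $i$ and all }t\in[0,T]\}.
\end{align*}
Controls in $\F$ are called \emph{feasible}. The continuous-time form of the
problem in \cite{CNV} has $\zeta=0$ and the single constraint
$g(x)=(|x|^2-\theta^2)/2$. Our standing assumptions are:
\begin{itemize}
\item[(A1)] $(A,B)$ is controllable.
\item[(A2)] Some $\bar u\in\U$ has $\|\bar u\|_\infty<1$ and
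$g_i(x_{\bar u}(t))<0$ for all $i$ and all $t\in[0,T]$.
\end{itemize}
Let $r\ge1$ be an integer such that
\begin{equation}\label{eq:order}
 g_i(x+sA^jB)=g_i(x)\qquad\text{for all $i,x,s$ and }0\le j\le r-2 .
\end{equation}
The choice $r=1$ is always allowed. The informative choice is the largest one,
which is the lowest order among the constraints. For a ball it is $1$. For a
bound on an output $c^\top x$ it is the relative degree of that output.

Let $V=\min_{\F}\|u\|_1$. The minimizers form the set $\F^*$ of \emph{LASSO
controls}. For $\lambda>0$, the \emph{EN} and \emph{CLOT controls} minimize
$\|u\|_1+\lambda\|u\|_2^2$ and $\|u\|_1+\lambda\|u\|_2$ over $\F$,
respectively. A \emph{maximum hands-off control} minimizes $\|u\|_0$ over $\F$.
Note that $\|u\|_0\ge\|u\|_1\ge V$ on $\F$.

To measure continuity, fix a subadditive increasing homeomorphism $\omega$ of
$[0,\infty)$ with $\omega(1)=1$, and set
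\[
 \Cc_\delta=\bigl\{u:\ |u(t)-u(s)|\le\omega(|t-s|/\delta)
 \text{ for all }s,t\bigr\},\qquad
 \kappa=2\int_0^1(1-\omega(s))\,ds\in(0,2).
\]
A control in $\Cc_\delta$ needs time at least $\delta$ to rise from $0$ to $1$.
A rate limit $|\dot u|\le K$ corresponds to $\omega(s)=s$, $\delta=1/K$ and
$\kappa=1$. The bound $|u(t+h)-u(t)|\le K\sqrt h$ corresponds to
$\omega(s)=\sqrt s$, $\delta=1/K^2$ and $\kappa=2/3$. Our subject is
\[
 \Vc(\delta)=\inf\{\|u\|_0:\ u\in\F\cap\Cc_\delta\}.
\]
By the Arzel\`a--Ascoli theorem and Fatou's lemma, the infimum is attained
whenever it is finite.

Finally, let $\Pp$ be the set of step functions with values in $\{0,\pm1\}$.
For $w\in\Pp$, the number $N(w)=\frac12\Var w$ counts the pulses of $w$, up to
end effects. We put
\[
 \Vp(N)=\inf\{\|w\|_0:\ w\in\F\cap\Pp,\ N(w)\le N\}.
\]

\section{Pulse-width modulation}\label{sec:pwm}

\subsection{The ripple of a pulse train}

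Let $\mathrm{Ber}_{r+1}$ be the $1$-periodic function that agrees on $[0,1]$
with the Bernoulli polynomial of degree $r+1$. For $|\rho|\le1$ and $b\in\R$,
define
\[
 Z_\rho(s)=\frac{\mathrm{Ber}_{r+1}(s-\rho)-\mathrm{Ber}_{r+1}(s)}{(r+1)!},
 \qquad \Lambda(b,\rho)=\max_s\, bZ_\rho(s).
\]
For $\rho\ge0$, let $\pi_\rho$ be the $1$-periodic function equal to $1$ on
$[0,\rho)$ and to $0$ on $[\rho,1)$. Then $Z_\rho$ is the periodic solution of
$Z^{(r)}=\pi_\rho-\rho$ with mean zero. The function $\Lambda$ is continuous
and nonnegative, and $\Lambda(-b,-\rho)=\Lambda(b,\rho)$. It is positive
exactly when $b\ne0$ and $0<|\rho|<1$. For $r=1$,
\[
 \Lambda(b,\rho)=\tfrac12|b|\,|\rho|\,(1-|\rho|).
\]
For $r=2$ and $\rho\ge0$, $\Lambda(1,\rho)=\rho(1-\rho^2)/24$ and
$\Lambda(-1,\rho)=\rho(1-\rho)(2-\rho)/24$.

\subsection{How to choose the frequency?}

A \emph{multiplier} is a $q$-tuple $\mu$ of finite nonnegative measures on
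$[0,T]$ such that
\begin{equation}\label{eq:mult}
 \|u\|_1+\sum_i\int g_i(x_u)\,d\mu_i\ge V\qquad\text{for all }u\in\U .
\end{equation}
The set $\M$ of multipliers is nonempty (Appendix~\ref{app:mult}). Let $\eta_i$
be the density of the absolutely continuous part of $\mu_i$. For $u^*\in\F^*$
with state $x^*$, put
\[
 b_i(t)=\nabla g_i(x^*(t))^\top A^{r-1}B,\qquad
 Q(t)=\sum_i\eta_i(t)\,\Lambda\bigl(b_i(t),u^*(t)\bigr).
\]

The following heuristic explains the next definition. Write
$\kappa\delta=\e^{r+1}$, and replace $u^*$ near $t$ by pulses with duty ratio
$|u^*(t)|$ and frequency $f/\e$. The ramps of one pulse waste $\kappa\delta$,
which gives $\e^rf$ per unit time. The ripple calls for a margin
$(\e/f)^r\Lambda(b_i,u^*)$ in the $i$th constraint, at the price $\eta_i$. So
the total is $\e^r(f+Qf^{-r})$ per unit time. For $a>0$ we have
\begin{equation}\label{eq:amgm}
 \inf_{f>0}\,(af+Qf^{-r})=\tfrac{r+1}{r}\,a^{r/(r+1)}(rQ)^{1/(r+1)} .
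\end{equation}
We therefore define
\begin{equation}\label{eq:Gamma}
 f_{u^*,\mu}=(rQ)^{1/(r+1)},\qquad
 \Gamma(u^*)=\max_{\mu\in\M}\int_0^Tf_{u^*,\mu}\,dt,\qquad
 \Gamma=\min_{u^*\in\F^*}\Gamma(u^*).
\end{equation}
The proofs will show that both extrema are attained. Note that $\Gamma$ is
determined by the convex LASSO problem alone.

\section{Limiting behavior of the sparsest continuous control}
\label{sec:limit}

Assumptions (A1), (A2) and \eqref{eq:order} are in force throughout this
section.

\begin{theorem}\label{thm:main}
As $\delta\to0$,
\[
 \Vc(\delta)=V+\frac{r+1}{r}\,\Gamma\,(\kappa\delta)^{r/(r+1)}
 +o\bigl(\delta^{r/(r+1)}\bigr).
\]
\end{theorem}

\begin{corollary}
For the constraint $g(x)=(|x|^2-\theta^2)/2\le0$, the shortest support of a
feasible control with $|\dot u|\le K$ has length
\[
 V+\frac1{\sqrt K}\,\min_{u^*\in\F^*}\max_{\mu\in\M}
 \int_0^T\sqrt{2\eta\,|B^\top x^*|\,|u^*|\,(1-|u^*|)}\;dt+o(K^{-1/2})
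 \qquad(K\to\infty).
\]
\end{corollary}

The duty ratio and the frequency found in Section~\ref{sec:pwm} are forced on
all nearly optimal controls.

\begin{theorem}\label{thm:shape}
Let $\delta_k\to0$ and $u_k\in\F\cap\Cc_{\delta_k}$, with
$\|u_k\|_0=\Vc(\delta_k)+o(\delta_k^{r/(r+1)})$. Pass to a subsequence such
that $u_k\rightharpoonup u^*$. Then $u^*\in\F^*$ and $\Gamma(u^*)=\Gamma$.
For an interval $J\subset[0,T]$, let $m_k(J)$ be the number of components of
$\{u_k\ne0\}$ that meet $J$ and have length at least $2\delta_k$. If $\mu$
attains $\Gamma(u^*)$, then
\[
 |J\cap\{u_k\ne0\}|\to\int_J|u^*|\,dt,\qquad
 (\kappa\delta_k)^{1/(r+1)}\,m_k(J)\to\int_Jf_{u^*,\mu}\,dt .
\]
\end{theorem}

The same constant governs discontinuous controls with few switchings.

\begin{theorem}\label{thm:pulses}
As $N\to\infty$, $\ N^r\,(\Vp(N)-V)\to\Gamma^{r+1}/r$.
\end{theorem}

The last theorem explains what $\Gamma>0$ means.

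\begin{theorem}\label{thm:clot}
We have $\inf_{\F}\|u\|_0=V$. Moreover:
\begin{enumerate}
\item[(a)] If $\Gamma>0$, then no maximum hands-off control exists.
\item[(b)] The converse of (a) holds if $A$ is nonsingular and the constraint
is one of the following:
\begin{itemize}
\item a one- or two-sided bound on an output $c^\top x$ of relative degree $r$,
written with affine $g_i$;
\item the ball $|x|\le\theta$, provided that the orthogonal compression of $A$
to $B^\perp$ has no eigenvalue on the imaginary axis.
\end{itemize}
\item[(c)] If no maximum hands-off control exists, then for every $\lambda>0$,
every CLOT or EN control $u_\lambda$, and every $u^*\in\F^*$,
\[
 \|u_\lambda\|_0\ge V^2/\|u^*\|_2^2>V .
\]
\end{enumerate}
\end{theorem}

Appendices~\ref{app:lower} and~\ref{app:upper} contain the lower and upper
estimates. The theorems are deduced from them in Appendix~\ref{app:final}.

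\section{The case without state constraints}\label{sec:free}

For comparison we record an elementary result. Under its nondegeneracy
hypothesis, the price of continuity is linear in $\delta$. The proof is in
Appendix~\ref{app:final}.

\begin{proposition}\label{prop:free}
Let $\F=\U$. Suppose that the LASSO control is unique and belongs to $\Pp$,
that its jumps $t_1,\dots,t_m\in(0,T)$ have size one, and that the vectors
$e^{-At_j}B$ span $\R^n$. Then $\Vc(\delta)=V+\frac12m\kappa\delta+O(\delta^2)$.
\end{proposition}

\section{Examples with state constraints}\label{sec:ex}

\subsection{Details of the plants}

The first two examples use the optimality conditions of Lemma~\ref{lem:kkt}.
In both, $\xi=(-d,0)^\top$ and $\zeta=0$. The control $u^*$ first equals $1$,
then follows a boundary arc, then coasts with value $0$, and finally equals
$-1$ until $x_2=0$. The numbers $d$ and $T$ are the resulting distance and
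time. To check (A2), replace $x_2^*$ by $(1-s)x_2^*+s\psi$ with $s>0$ small.
Here $\psi$ is smooth, has integral $d$, and is supported inside the coasting
interval.

\paragraph{A vehicle with a speed limit.}
Take $\dot x_1=x_2$, $\dot x_2=-x_2+u$ and $g=x_2-\theta$, where $0<\theta<1$.
Let the boundary arc, on which $u^*=\theta$, have length $\tau$, and let the
coasting last $\ln3$. The costate satisfies $p_1=\text{const}$ and
$dp_2=(p_2-p_1)\,dt+d\mu$. The optimality conditions hold with $p_1=2$, and
with $p_2=1$ and $d\mu=dt$ on the arc.

Every LASSO control is then determined by $p$ off the arc and by contact on the
arc, so $u^*$ is unique. The multiplier is unique too. An atom at the entry
would give $p_2<1$ just before the arc, and an atom at the exit would give
$p_2>1$ just after it. Inside the arc $d\mu=(p_1-1)\,dt$, and the coasting time
fixes $p_1$. Hence, under a rate limit,
\[
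 \Vc(\delta)=V+\tau\sqrt{2\theta(1-\theta)\delta}+o(\sqrt\delta).
\]

\paragraph{A double integrator in a ball.}
Take $\dot x_1=x_2$, $\dot x_2=u$ and $g=(|x|^2-1)/2$. Let the boundary arc be
$x^*=(-\cos s,\sin s)$, $u^*=\cos s$, for $\pi/6\le s\le\pi/4$. Then
$d=\sqrt3/2+1/8<1$, the coasting time is $t_c=1-\sqrt2/4$, and $|x^*|<1$ off
the arc. The costate equations are $dp_1=x_1\,d\mu$ and
$dp_2=-p_1\,dt+x_2\,d\mu$. On the arc, $p_2=1$ gives $p_1=H/x_2$ and
$\eta=H/x_2^2$ for a constant $H$. Atoms are excluded as before, and the
remaining conditions hold exactly when $H=\sqrt2/t_c$. Strict convexity of the
ball gives uniqueness of $u^*$ on the arc. Thus
\[
 \Gamma=\int_{\pi/6}^{\pi/4}\sqrt{\frac{H\cos s\,(1-\cos s)}{2\sin s}}\;ds>0 .
\]
So the exponent $1/2$ occurs for the type of problem considered in \cite{CNV}.

\paragraph{Constraints of every order.}
Take $\dot z=y$, $y^{(r)}+y=u$ and $g=y-\frac12$. Let $y^*=u^*=\frac12$ on
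$J=[\tau,T-\tau]$, with $\tau$ small. After $J$ let $u^*=0$. Before $J$ let
$u^*=0$ if $r$ is even and $u^*=1$ if $r$ is odd. Let $\xi,\zeta$ be the end
states. Outside $J$ we have
$\frac12-y^*\sim\operatorname{dist}(t,J)^r/(2\,r!)>0$. Assumption (A2) holds
for the output $y^*-s\psi$ with $s>0$ small, where $\psi$ is smooth, equals
$t^r$ on $[0,T-\tau]$, vanishes near $T$, and has integral zero.

Let $\mu$ be Lebesgue measure on $J$, with unit atoms added at both ends if $r$
is even. Let $S$ vanish on $J$ and solve $(-1)^rS^{(r)}+S=1-\mu$. Its leading
Taylor terms show that, for small $\tau$, $-2\le S\le0$ where $u^*=0$ and
$S\ge0$ where $u^*=1$. For $u\in\U$, the function $y_u-y^*$ has integral zero
and zero jets at $0$ and $T$. Hence
\[
 \|u\|_1-\|u^*\|_1\ge\int_0^T(1+S)(u-u^*)\,dt=-\int g(x_u)\,d\mu .
\]
So $u^*\in\F^*$ and $\mu\in\M$. Every LASSO control therefore has $y=u=\frac12$
on $J$, and $\Gamma\ge|J|\,(r\Lambda(1,\frac12))^{1/(r+1)}>0$. Each exponent
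$r/(r+1)$ thus occurs.

\subsection{Comparison of Sparsity Densities}

For the vehicle, $V=t_0+\theta\tau$ and $\|u^*\|_2^2=t_0+\theta^2\tau$, where
$t_0=\ln\frac{1+\theta/3}{1-\theta}$. By Theorem~\ref{thm:clot}(c), every CLOT
or EN control satisfies
\[
 \frac{\|u_\lambda\|_0}{V}\ge\frac{t_0+\theta\tau}{t_0+\theta^2\tau}.
\]
The right side tends to $1/\theta$ as $\tau\to\infty$, so it can be arbitrarily
large. Table~\ref{tab} evaluates these formulas.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\theta$ & \textbf{LASSO} & \textbf{EN or CLOT, any $\lambda$} &
\textbf{Sparsest continuous, $\delta\to0$}\\ \hline
0.5 & 0.950 & $\ge0.916$ & 0.494\\ \hline
0.2 & 0.949 & $\ge0.790$ & 0.200\\ \hline
0.1 & 0.948 & $\ge0.636$ & 0.101\\ \hline
\end{tabular}
\caption{Sparsity densities $\|u\|_0/T$ for the vehicle, with $\tau=20$.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}

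For strictly feasible single-input linear problems with smooth convex state
constraints, we have found the price of continuity at the scale
$\delta^{r/(r+1)}$. It can be read off from the LASSO problem, and it is
attained by pulse-width modulation at a frequency set by the state multiplier.
When this price is positive, the LASSO, EN and CLOT controls all fail to
approach the shortest support.

The results are asymptotic, and we give no rate for the remainders. If
$\Gamma=0$, for instance because a constraint of lowest order is never active,
Theorem~\ref{thm:main} says only that the excess is $o(\delta^{r/(r+1)})$.
Plants with several inputs, whose ripples can cancel, are not covered.

\appendix

\section{Preliminaries}

\subsection{Multipliers}\label{app:mult}

For $\phi\in C([0,T];\R^q)$, write
$\langle\mu,\phi\rangle=\sum_i\int\phi_i\,d\mu_i$ and
\[
 \Vv(\phi)=\inf\{\|u\|_1:\ u\in\U,\ g_i(x_u)+\phi_i\le0\text{ for all }i\}.
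\]
The infimum is attained when finite. The function $\Vv$ is convex, and by (A2)
it is bounded near $0$. By standard convex analysis \cite{ET},
$\partial\Vv(0)$ is nonempty, convex and weak$^*$ compact, and its support
function is the directional derivative of $\Vv$ at $0$. Subgradients are
nonnegative because $\Vv$ is monotone, and testing with $\phi=-g(x_u)$ gives
\eqref{eq:mult}. Conversely, every multiplier is clearly a subgradient. Thus
$\partial\Vv(0)=\M$ and
\begin{equation}\label{eq:dirder}
 \lim_{s\downarrow0}\frac{\Vv(s\phi)-V}{s}=\max_{\mu\in\M}\langle\mu,\phi\rangle .
\end{equation}

\begin{lemma}\label{lem:kkt}
Let $u^*\in\F$ and $\mu\ge0$. Then $u^*\in\F^*$ and $\mu\in\M$ if and only if
each $\mu_i$ is carried by $\{g_i(x^*)=0\}$ and there is a function $p$ of
bounded variation with
\[
 dp=-A^\top p\,dt+\sum_i\nabla g_i(x^*)\,d\mu_i,\qquad
 u^*(t)\in\operatorname*{argmin}_{|v|\le1}\bigl(|v|-B^\top p(t)\,v\bigr)
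 \ \text{ a.e.}
\]
In that case every LASSO control satisfies the minimum condition with this $p$.
\end{lemma}

\begin{proof}
By \eqref{eq:mult}, the first property says that
$\langle\mu,g(x^*)\rangle=0$ and that $u^*$ minimizes the convex functional
$\|u\|_1+\langle\mu,g(x_u)\rangle$ over $\U$. By (A1) and (A2), $\zeta$ is
interior to the set reachable with $|u|\le1$, so the terminal condition admits
a Lagrange multiplier. The displayed conditions are the resulting first-order
conditions, which are sufficient by convexity. Any other $u\in\F^*$ gives the
same value of the functional, so convexity yields
$\int(|u|-B^\top p\,u)\le\int(|u^*|-B^\top p\,u^*)$. This proves the last claim.
\end{proof}

\begin{lemma}\label{lem:minimax}
Fix $u^*\in\F^*$ and let $\Lambda_i=\Lambda(b_i,u^*)$. For $\phi$ with positive
components put $F_\phi=\max_i(\Lambda_i/\phi_i)^{1/r}$. The maximum defining
$\Gamma(u^*)$ is attained, and
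\[
 \inf_{\phi>0\ \mathrm{continuous}}
 \Bigl[\int_0^TF_\phi\,dt+\max_{\mu\in\M}\langle\mu,\phi\rangle\Bigr]
 =\tfrac{r+1}{r}\,\Gamma(u^*).
\]
\end{lemma}

\begin{proof}
Fix $\mu$ and write $f=f_{u^*,\mu}$. We claim that
\begin{equation}\label{eq:fixedmu}
 \inf_\phi\Bigl[\int F_\phi+\langle\mu,\phi\rangle\Bigr]=\tfrac{r+1}{r}\int f .
\end{equation}
Since $\phi_iF_\phi^r\ge\Lambda_i$, the inequality $\ge$ follows from
\eqref{eq:amgm}. For the reverse, let $0<s<1$ and $f_s=\min(\max(f,s),1/s)$.
Put $\phi_i=s$ on a null set carrying the singular parts of $\mu$, and
$\phi_i=s+\Lambda_if_s^{-r}$ elsewhere. For this Borel function the bracket is
at most $\int(f_s+Qf_s^{-r})+s\sum_i\mu_i([0,T])$. By dominated convergence,
this tends to $\frac{r+1}r\int f$ as $s\to0$. Each such $\phi$ is a limit,
almost everywhere for $dt+\sum_i\mu_i$, of continuous functions with the same
positive bounds. This proves \eqref{eq:fixedmu}.

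By \eqref{eq:fixedmu}, $\int f_{u^*,\mu}$ is weak$^*$ upper semicontinuous in
$\mu$, so its maximum is attained. The bracket in \eqref{eq:fixedmu} is convex
in $\phi$, and is affine and continuous in $\mu$ on the compact convex set
$\M$. Under these conditions the minimax theorem \cite{Fan} allows us to
exchange $\inf_\phi$ and $\max_\mu$.
\end{proof}

\subsection{Matching moments}

For a function $h$ on an interval $J$, let $I^rh$ be its $r$-fold primitive
with zero jet at the left end. We say that $w$ \emph{matches} $v$ on $J$ if
$\int_J(w-v)t^j\,dt=0$ for $0\le j<r$. Equivalently, $I^r(w-v)$ also has zero
jet at the right end. If, in addition, $v$ and $w$ take values in $[0,1]$, then
\begin{equation}\label{eq:match}
 |I^r(w-v)|\le|J|^{r-1}\int_J|w-v|
 \le2|J|^{r-1}\min\Bigl(\int_Jv,\int_J(1-v)\Bigr)\le|J|^r .
\end{equation}
We call a $\{0,1\}$-valued step function \emph{binary}. The next lemma goes
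back to Markov; see \cite{KN}.

\begin{lemma}\label{lem:markov}
Every measurable $v:J\to[0,1]$ is matched by a binary function with at most $r$
switchings.
\end{lemma}

\begin{proof}
Among the $[0,1]$-valued functions matching $v$, choose $w$ with the largest
moment of order $r$. Its moments of orders $0,\dots,r$ form a boundary point of
the convex set of all such moment vectors. So $w$ maximizes $\int_JPw$ over all
$[0,1]$-valued functions, for some polynomial $P\ne0$ of degree at most $r$.
Hence $w$ is the indicator of $\{P>0\}$.
\end{proof}

\subsection{Equally spaced pulses}

\begin{lemma}\label{lem:periodic}
Let $w$ be binary and $L$-periodic, with mean $\rho\in(0,1)$ and at most $2N$
switchings per period. Let $Z$ be the periodic solution of $Z^{(r)}=w-\rho$
with mean zero. Then for $b\ne0$, $c\in\R$ and $0<\ell\le L/N$,
\[
 \frac1L\int_0^L(bZ-c)^+\,dt\ \ge\ \int_0^1(\ell^rbZ_\rho-c)^+\,ds .
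\]
\end{lemma}

\begin{proof}
Let $\sch(h)$ be the number of sign changes of $h$ around the circle
$\R/L\mathbb Z$, and let $\bar h$ be its mean. Convolution with the periodic
heat kernel $G_s$, $s>0$, does not increase $\sch$ \cite{Pol,MSW}. Let $Kh$ be
the periodic function with mean zero and $(Kh)^{(r)}=G_s*(h-\bar h)$. It is
real analytic, and it is constant only if $h$ is. The operator $K$ commutes
with translations, and its adjoint is $(-1)^rK$. By Rolle's theorem, for every
constant $c'$,
\begin{equation}\label{eq:vd}
 \sch(Kh-c')\le\sch((Kh)')\le\sch(h-\bar h).
\end{equation}

Put $\Phi(z)=\frac12\bigl(bz-c+\sqrt{(bz-c)^2+s^2}\,\bigr)$, so that
$\Phi''>0$. The class of functions $w$ in the lemma is compact in $L^1$. Let
$w$ now minimize $\int_0^L\Phi(Kw)$ in this class. Denote its switchings by
$s_j$, $j\in\mathbb Z$, in increasing order, with $s_{j+2m}=s_j+L$ and
$1\le m\le N$. Let $H=\Phi'(Kw)$. Moving two switchings while keeping the mean
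shows that $KH$ has the same value $c_0$ at all $s_j$.

The function $U=KH-c_0$ is analytic and nonconstant. Since $\Phi'$ is strictly
increasing, $H-\bar H$ has the sign of $Kw-c_1$ for some constant $c_1$. Two
uses of \eqref{eq:vd} give $\sch(U')\le2m$. But $U'$ changes sign inside each
$(s_j,s_{j+1})$. It therefore does so once in each of these intervals and
nowhere else. After shifting the index if necessary, $(-1)^jU\ge0$ on
$[s_j,s_{j+1}]$.

Let $\tau=\min_j(s_{j+2}-s_j)$ and $\Delta h=h-h(\cdot-\tau)$. Suppose that
$\Delta w\ne0$. The function $\Delta H$ has mean zero and has the sign of
$K\Delta w\not\equiv0$ at every point. So $\Delta U=K\Delta H$ is analytic and
nonconstant. The points $t_j=\max(s_j,s_{j-1}+\tau)$ increase strictly, and
\[
 t_j\in[s_j,s_{j+1}],\qquad t_j-\tau\in[s_{j-1},s_j].
\]
Thus $(-1)^j\Delta U(t_j)\ge0$, and $(-1)^j(\Delta U)'$ is positive somewhere
in $(t_{j-1},t_j)$. By \eqref{eq:vd},
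\[
 2m\le\sch((\Delta U)')\le\sch(\Delta H)=\sch(K\Delta w)\le\sch(\Delta w).
\]
On the other hand, $w$ and $w(\cdot-\tau)$ have a common jump in the same
direction. The variation of $\Delta w$ around the circle is therefore at most
$4m-2$, and each sign change uses two units of it. This is a contradiction.

Hence $w$ is a translate of $\pi_\rho(\cdot/\tau)$, with $\tau=L/m$. Letting
$s\to0$ proves the inequality with $L/m$ in place of $\ell$, for some $m\le N$.
Finally, $a\mapsto\int_0^1(abZ_\rho-c)^+$ is convex, and by Jensen's inequality
it is smallest at $a=0$. It is thus nondecreasing for $a\ge0$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

We first remove the periodicity from Lemma~\ref{lem:periodic}.

\begin{lemma}\label{lem:window}
Let $0<\rho<1$, $b\ne0$ and $M_j\to\infty$. On $[0,M_j]$, let $W_j$ be binary,
and let $S_j\ge0$ satisfy $S_j^{(r)}=-b(W_j-\rho)$. If
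\[
 \frac{\Var W_j}{2M_j}\to f<\infty,\qquad
 \frac1{M_j}\int_0^{M_j}S_j\to c<\infty,
\]
then $cf^r\ge\Lambda(b,\rho)$.
\end{lemma}

\begin{proof}
Fix $0<\gamma<1/4$. For large $j$, each of $[0,\gamma M_j]$ and
$[(1-\gamma)M_j,M_j]$ contains a unit interval on which
$\int S_j\le2(c+1)/\gamma$. Call their left ends $a_j$ and $a_j'$. Since
$S_j^{(r)}$ is bounded, Taylor's formula and the equivalence of norms on
polynomials bound the jets of $S_j$ at $a_j$ and $a_j'$, uniformly in $j$.

Join the jet at $a_j'$ to the jet at $a_j$ by a Hermite polynomial on an
interval of length $\ell_0$. Its $r$th derivative is $O(1/\ell_0)$. We can thus
fix $\ell_0$, independently of $j$, so that this derivative is $-b(v-\rho)$
with $0\le v\le1$. Replace $v$ by the binary function of
Lemma~\ref{lem:markov}; this does not change the end jets. Attach the resulting
piece to $[a_j,a_j']$ and extend periodically.

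We obtain periodic functions with $\tilde S_j^{(r)}=-b(\tilde W_j-\rho)$ and
period $L_j\ge(1-2\gamma)M_j$. In particular, $\tilde W_j$ has mean $\rho$. It
has at most $\Var W_j+r+2$ switchings per period. The function $\tilde S_j$ is
uniformly bounded on the added piece and nonnegative elsewhere. So its mean
$c_j$ satisfies $\limsup c_j\le c/(1-2\gamma)$, and the mean of $\tilde S_j^-$
tends to zero.

Write $\tilde S_j=c_j-bZ_j$, so that $\tilde S_j^-=(bZ_j-c_j)^+$. For large
$j$, Lemma~\ref{lem:periodic} applies with $\ell=(1-2\gamma)/(f+\gamma)$. It
gives $\int_0^1(\ell^rbZ_\rho-c_j)^+\to0$. Hence
$\ell^r\Lambda(b,\rho)\le c/(1-2\gamma)$. Now let $\gamma\to0$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\e_k\downarrow0$, $u_k\in\F$ and $w_k\in\Pp$. Suppose that
$u_k\rightharpoonup u^*$, $\|u_k\|_1\to V$ and $\|u_k-w_k\|_1\to0$. Then
$u^*\in\F^*$, and for every $\mu\in\M$ and every continuous $a>0$,
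\begin{equation}\label{eq:lower}
 \liminf_k\Bigl[\frac{\e_k}2\int a\,|dw_k|+\frac{\|u_k\|_1-V}{\e_k^r}\Bigr]
 \ge\frac{r+1}r\int_0^Ta^{r/(r+1)}f_{u^*,\mu}\,dt .
\end{equation}
\end{proposition}

\begin{proof}
The states $x_k=x_{u_k}$ converge uniformly to $x^*$, so $u^*\in\F$. Weak lower
semicontinuity gives $u^*\in\F^*$. We may assume that the lower limit in
\eqref{eq:lower} is a limit.

\emph{Step 1: two preliminary facts.}
Let $\Pi$ be the orthogonal projection whose kernel is spanned by
$B,\dots,A^{r-2}B$. By \eqref{eq:order}, $g_i=g_i\circ\Pi$. Along any
trajectory, $(\Pi x)^{(j)}=\Pi A^jx$ for $j<r$, and
$(\Pi x)^{(r)}=\Pi(A^rx+A^{r-1}Bu)$. Hence there are continuous functions $h_i$
with
\begin{equation}\label{eq:rth}
 \frac{d^r}{dt^r}g_i(x_u)=h_i(x_u)+\nabla g_i(x_u)^\top A^{r-1}B\,u .
\end{equation}
The derivative of a Lipschitz function vanishes a.e.\ on its zero set. Using
this $r$ times, together with Lemma~\ref{lem:kkt}, we get
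\begin{equation}\label{eq:contact}
 h_i(x^*)+b_iu^*=0\qquad\text{a.e.\ on }\{\eta_i>0\}.
\end{equation}
Next let $E_\pm=\{0<\pm u^*<1\}$. Outside $E_+\cup E_-$ we have $Q=0$. Also
\begin{equation}\label{eq:sign}
 \int_{E_+}u_k^-+\int_{E_-}u_k^+
 \le\frac12\int_0^T(|u_k|-u_k\sg u^*)\to0 .
\end{equation}

\emph{Step 2: moving windows.}
For an integer $M\ge1$ and $0<t<T-M\e_k$, put
$S_{i,k}(s)=-\e_k^{-r}g_i(x_k(t+\e_ks))\ge0$ and
\[
 e_{k,M}(t)=\frac1{2M}\int_{(t,\,t+M\e_k)}a\,|dw_k|
 +\frac1M\sum_i\int_0^M\eta_i(t+\e_ks)\,S_{i,k}(s)\,ds .
\]
For other $t$ put $e_{k,M}(t)=0$. By Fubini's theorem and \eqref{eq:mult},
$\int e_{k,M}\,dt$ is at most the bracket in \eqref{eq:lower}. Let
$e_M=\liminf_ke_{k,M}$. By \eqref{eq:amgm} and two uses of Fatou's lemma, it
suffices to show, for a subsequence in $k$, that
\begin{equation}\label{eq:pointwise}
 \liminf_{M\to\infty}e_M(t)\ge\inf_{f>0}\bigl(a(t)f+Q(t)f^{-r}\bigr)
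 \quad\text{for a.e.\ }t\in E_+\cup E_- .
\end{equation}
We treat $E_+$. The argument on $E_-$ uses $w_k^-$ and
$\Lambda(-b,-\rho)=\Lambda(b,\rho)$.

Extend all functions by zero. By \eqref{eq:sign} and the $L^1$ continuity of
translations, applied to $\eta_i$ and to the indicator of $E_+$, the quantity
\begin{equation}\label{eq:small}
 \int_0^M\Bigl(|u_k-w_k^+|(t+\e_ks)
 +\sum_i|\eta_i(t+\e_ks)-\eta_i(t)|\Bigr)ds
\end{equation}
tends to zero in $L^1(E_+)$. Choose the subsequence so that it tends to zero
for a.e.\ $t\in E_+$ and all $M$.

\emph{Step 3: blow-up.}
Fix such a $t$ at which \eqref{eq:contact} also holds. Let $\rho=u^*(t)$ and
$\mathcal I=\{i:\eta_i(t)>0,\ b_i(t)\ne0\}$. If $\mathcal I$ is empty, then
$Q(t)=0$ and there is nothing to prove. Suppose that $e_M(t)<\infty$, and take
a subsequence in $k$ that realizes it. The functions $w_k^+(t+\e_k\,\cdot)$
have bounded variation on $(0,M)$, uniformly in $k$. We may assume that they
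converge in $L^1$ to a binary function $W$. For $i\in\mathcal I$,
\eqref{eq:rth}, \eqref{eq:contact} and \eqref{eq:small} give
\[
 S_{i,k}^{(r)}\to-b_i(t)(W-\rho)\qquad\text{in }L^1(0,M).
\]
So $S_{i,k}$ is a uniformly convergent function plus a polynomial of degree
less than $r$. These polynomials are bounded. Otherwise, division by their
norms would give in the limit a nonzero polynomial $P\ge0$ on $[0,M]$ with
$\eta_i(t)\int_0^MP=0$. We may therefore assume that $S_{i,k}\to S_i$
uniformly, where $S_i\ge0$ and $S_i^{(r)}=-b_i(t)(W-\rho)$. Then
\[
 e_M(t)\ge a(t)\,\frac{\Var W}{2M}
 +\sum_{i\in\mathcal I}\eta_i(t)\,\frac1M\int_0^MS_i .
\]
If the left side of \eqref{eq:pointwise} is finite, let $M\to\infty$ along a
subsequence that realizes it and along which each term above converges. Let $f$
be the limit of $\Var W/(2M)$. Lemma~\ref{lem:window}, applied to each
$i\in\mathcal I$, shows that $f>0$ and that the limit is at least
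$a(t)f+Q(t)f^{-r}$.
\end{proof}

The next lemma links continuous controls to pulse trains.

\begin{lemma}\label{lem:round}
Let $u\in\Cc_\delta$ with $\|u\|_\infty\le1$, and put $D=\|u\|_0-\|u\|_1$.
Let $m$ be the number of components of $\{u\ne0\}$ of length at least
$2\delta$. Let $w=\sg u$ on these components and $w=0$ elsewhere. Then
\[
 m\le D/(\kappa\delta)+2,\qquad \|u-w\|_1\le2D/\kappa+4\delta .
\]
\end{lemma}

\begin{proof}
The number $D$ is the sum of $\int_J(1-|u|)$ over all components $J$. With at
most two exceptions, $u$ vanishes at both ends of $J$, so that
$|u(t)|\le\omega(\operatorname{dist}(t,\partial J)/\delta)$. Since $\omega$ is
increasing, this gives $\int_J(1-|u|)\ge\frac\kappa2\min(|J|,2\delta)$. Both
claims follow by summing over $J$.
\end{proof}

\section{Proof of the upper bound}\label{app:upper}

We need two tools. The first starts and stops a periodic pulse train with
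almost no overshoot.

\begin{lemma}\label{lem:pattern}
For $0<\beta<1/2$ there are integers $m,m'\ge1$, and for each integer $k\ge2m$
a number $\alpha_k>0$, with the following property. Let
$\beta\le\rho\le1-\beta$, and let $v:[0,k]\to[0,1]$ satisfy
$\int|v-\rho|\le\alpha_k$. Then $v$ is matched on $[0,k]$ by a binary function
$w$ such that:
\begin{enumerate}
\item[(i)] $w=\pi_\rho$ on $(m,k-m)$, and $w$ has at most $m'$ other
switchings;
\item[(ii)] $|I^r(w-v)-\chi Z_\rho|\le\beta$ for some $\chi:[0,k]\to[0,1]$ that
is constant between consecutive integers.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the moments of orders less than $r$ of all functions $[0,r]\to[0,1]$.
The moment vector of $\pi_\rho$ is interior to this convex set. Otherwise
$\pi_\rho$ would be the indicator of $\{P>0\}$ for a polynomial $P\ne0$ of
degree less than $r$, whereas it has $2r-1\ge r$ switchings in $(0,r)$. By
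compactness, the distance to the boundary is bounded below for
$\rho\in[\beta,1-\beta]$.

Let $z$ be the jet of $Z_\rho$ at the integers. By the above, there is $c>0$,
independent of $\rho$, such that $I^r(v_1-\pi_\rho)$ has jet $-cz$ at the point
$r$ for some $v_1:[0,r]\to[0,1]$. Fix $s\in(0,1)$ with $sr^r\le\beta/3$ and
$a:=1-sc>0$. Put $F=Z_\rho+sI^r(v_1-\pi_\rho)$. On $[0,r]$ this function joins
the jet $z$ to $az$, and it satisfies $0\le\rho+F^{(r)}\le1$ and
$|F-Z_\rho|\le\beta/3$.

Concatenate $F,aF,\dots,a^{j-1}F$. On one more unit interval, join the jet
$a^jz$ to zero by a Hermite polynomial. Fix $j$, independently of $\rho$, so
large that this polynomial and its $r$th derivative are at most $\beta/3$ in
modulus. Append a unit interval on which the function is zero. This passage
from $z$ to $0$ has length $m=jr+2$. The same construction, run backward in
time, gives a passage from $0$ to $z$.

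Use these passages at the two ends of $[0,k]$, and $Z_\rho$ in between. The
resulting function $Y_0$ has zero jets at $0$ and $k$, and
$|Y_0-\chi Z_\rho|\le\beta/3$ with $\chi$ as in (ii). The function
$v_0=\rho+Y_0^{(r)}$ takes values in $[0,1]$. It equals $\pi_\rho$ on $(m,k-m)$
and $\rho$ on $[k-1,k]$.

Let $P$ be the polynomial of degree less than $r$ on $[k-1,k]$, extended by
zero, that matches $v-\rho$ on $[0,k]$. Then $v_0+P$ matches $v$. If $\alpha_k$
is small enough, then $|P|\le\beta$ and $|I^r(v_0+P-v)-Y_0|\le\beta/3$.
Finally, cut each of $[0,m]$ and $[k-m,k]$ into $\lceil3m/\beta\rceil$ equal
cells, and apply Lemma~\ref{lem:markov} to $v_0+P$ on each cell. By
\eqref{eq:match}, this changes the primitive by at most $\beta/3$. The number
of new switchings is bounded in terms of $\beta$ and $r$.
\end{proof}

The second tool restores the terminal condition. Put $R=\omega^{-1}(2)\ge2$.

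\begin{lemma}\label{lem:trim}
For each $u^*\in\U$ there is a constant $C$ with the following property. Let
$v_k\rightharpoonup u^*$, $\|v_k\|_\infty\le1$ and $e_k=|x_{v_k}(T)-\zeta|$.
Suppose that either all $v_k\in\Pp$, or $v_k\in\Cc_{\delta_k}$ with
$\delta_k\to0$. Then for large $k$ there is $\tilde v_k\in\U$, in the same
class, with $\|\tilde v_k-v_k\|_1\le Ce_k$. In the first case
$N(\tilde v_k)\le N(v_k)+C$. In the second case
$\|\tilde v_k\|_0\le\|v_k\|_0+C(e_k+\delta_k)$.
\end{lemma}

\begin{proof}
Let $d(t)=e^{A(T-t)}B$. For $\sigma=\pm1$, let $\Sigma_\sigma$ be the support
of the measure $(1-\sigma u^*)\,dt$. The vectors $\sigma d(t)$ with
$t\in\Sigma_\sigma$ generate $\R^n$ as a convex cone. If not, some $\nu\ne0$
has a nonpositive inner product with all of them. Then
$\int\nu^\top d\,u^*=\int|\nu^\top d|$, which exceeds $\int\nu^\top d\,\bar u$
by (A1) and (A2). This is impossible, since $u^*$ and $\bar u$ both reach
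$\zeta$.

Choose finitely many generators $\sigma_jd(t_j)$. The sets $\Sigma_\sigma$ have
no isolated points, so we may take the $t_j$ distinct and in $(0,T)$. There are
continuous functions $m_j:\R^n\to[0,\infty)$ with
\[
 \sum_jm_j(z)\,\sigma_jd(t_j)=z,\qquad \sum_jm_j(z)\le C_0|z| .
\]
Choose $a_0>0$ so that the intervals $J_j=[t_j-a_0,t_j+a_0]\subset(0,T)$ are
disjoint and $|d-d(t_j)|\le1/(2C_0)$ on $J_j$.

Let $0\le a\le a_0$. In the first case, let $\psi_{j,a}$ equal $1$ for
$|t-t_j|<a$ and $-1$ elsewhere. In the second case, let
\[
 \psi_{j,a}(t)=\min\bigl\{1,\,-1+\omega\bigl((a-|t-t_j|)^+/\delta_k\bigr)\bigr\}.
\]
The operation $v_k\mapsto\sigma_j\max(\sigma_jv_k,\psi_{j,a})$ preserves the
class of $v_k$. It changes $v_k$ only on $J_j$, and only in the direction
$\sigma_j$. The $L^1$ size of the change is continuous in $a$ and vanishes at
$a=0$. At $a=a_0$ it tends to $\int_{J_j}(1-\sigma_ju^*)>0$ as $k\to\infty$.
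The change is monotone in $a$, so it is an $L^1$-continuous function of its
size.

We have $e_k\to0$. For large $k$ and $|z|\le2e_k$, perform all the operations,
with sizes $m_j(z)$. The terminal state moves by a continuous function
$\Psi(z)$ with $|\Psi(z)-z|\le|z|/2$. By Brouwer's theorem, the map
$z\mapsto z-\Psi(z)+\zeta-x_{v_k}(T)$ has a fixed point in this ball. This
gives $\tilde v_k\in\U$ and the $L^1$ bound.

In the first case, each operation adds at most $4$ to the variation. In the
second, a new point of the support lies either in $\{\psi_{j,a}=1\}$, where the
change has modulus one, or in $\{|\psi_{j,a}|<1\}$, which has measure at most
$2R\delta_k$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $u^*\in\F^*$ and $\Gamma'>\frac{r+1}r\Gamma(u^*)$. For all small $\e>0$,
with $\kappa\delta=\e^{r+1}$, there are $w_\e\in\F\cap\Pp$ and
$u_\e\in\F\cap\Cc_\delta$ such that
\[
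 \e N(w_\e)+\e^{-r}(\|w_\e\|_1-V)\le\Gamma',\qquad
 \e^{-r}(\|u_\e\|_0-V)\le\Gamma' .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: making room for the ripple.}
By Lemma~\ref{lem:minimax} and \eqref{eq:dirder}, there are a continuous
$\phi>0$ and numbers $\vartheta,s_0>0$ such that
\[
 \int F_\phi+D<\Gamma',\qquad\text{where }
 D=\frac{\Vv(s_0(\phi+\vartheta))-V}{s_0}.
\]
Here $\vartheta$ is added to each component. Let $\hat u$ attain this value of
$\Vv$, and put $v_\e=u^*+\e^rs_0^{-1}(\hat u-u^*)$. For small $\e$ we have
$v_\e\in\U$, and by convexity
\begin{equation}\label{eq:room}
 g_i(x_{v_\e})\le-\e^r(\phi_i+\vartheta),\qquad \|v_\e\|_1\le V+D\e^r .
\end{equation}
Fix $0<\gamma<1/2$. Below, $C$ and the constants in $O(\cdot)$ do not depend on
$\gamma$ or $\e$. Each estimate holds once $\e$ is small enough in terms of
$\gamma$.

\emph{Step 2: modulation.}
Let $\beta=\gamma^{r+1}$, take $m,m',\alpha_k$ from Lemma~\ref{lem:pattern},
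and put $M=\max(2m,m')/\gamma$. Divide $[0,T]$ into equal blocks of length
$h\in[M\e,2M\e]$. For a block $J$, let $t_J$ be its left end and $\rho_J$ the
mean of $u^*$ on it. Put
\[
 f_J=\gamma+\max_i\Bigl(\frac{\Lambda(b_i(t_J),\rho_J)}{\phi_i(t_J)}\Bigr)^{1/r},
 \qquad k_J=\lceil f_Jh/\e\rceil,\qquad \ell_J=h/k_J .
\]
Then $2m\le k_J\le CM$ and $\e/C\le\ell_J\le\e/f_J$. Choose $\alpha>0$,
independently of $\e$, so that $2M\alpha\le\beta$ and $\alpha k\le\alpha_k$ for
all $k$ in this range. Call $J$ \emph{good} if $\int_J|v_\e-\rho_J|\le\alpha h$.
The block means converge to $u^*$ in $L^1$, and so does $v_\e$. Hence the
blocks that are not good have total length $o(1)$, and
\begin{equation}\label{eq:riemann}
 \sum_Jf_Jh\to\gamma T+\int F_\phi .
\end{equation}

For each sign and each block $J$, we match $v=v_\e^\pm$ on $J$ by a binary
function $w_\pm$. Write $\rho=\rho_J^\pm$. There are three cases.
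\begin{enumerate}
\item[(a)] $J$ is good and $\beta\le\rho\le1-\beta$. Apply
Lemma~\ref{lem:pattern} with $k=k_J$ and time unit $\ell_J$. The error in (ii)
becomes $\beta\ell_J^r\le\gamma\e^r$. This case occurs for at most one sign.
\item[(b)] $J$ is good and $\min(\rho,1-\rho)<\beta$. Divide $J$ into equal
cells of length $\ell\in[\e/\gamma,2\e/\gamma]$ and apply
Lemma~\ref{lem:markov} on each. By \eqref{eq:match},
$|I^r(w_\pm-v)|\le2\ell^{r-1}(\beta\ell+\alpha h)\le C\gamma\e^r$.
\item[(c)] $J$ is not good. Do the same with cells of length in
$[\gamma\e,2\gamma\e]$. Again $|I^r(w_\pm-v)|\le C\gamma\e^r$.
\end{enumerate}
Let $w=w_+-w_-\in\Pp$. Matching preserves integrals over blocks, so
$\|w\|_1\le\|v_\e\|_1$, and $w\rightharpoonup u^*$ as $\e\to0$.

We count the switchings of $w_+$ and $w_-$ separately. Call a switching
\emph{regular} if it lies in the periodic part (i) of a block of type (a).
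There are at most $C\gamma/\e$ other switchings: block ends and cases (a) and
(b) contribute $O(\gamma/\e)$, and case (c) contributes $o(1/\e)$. There are at
most $2\sum_Jk_J$ regular switchings. They lie at distance at least $\beta\e/C$
from each other and from $0$ and $T$. By \eqref{eq:riemann},
\begin{equation}\label{eq:count}
 \e N(w)\le\int F_\phi+C\gamma .
\end{equation}

\emph{Step 3: the state.}
Let $Y=I^r(w-v_\e)$ on $[0,T]$. Its jet vanishes at the ends of all blocks. On
the block $J$,
\[
 Y(t)=\sg(\rho_J)\,\ell_J^r\,(\chi Z_{|\rho_J|})\bigl((t-t_J)/\ell_J\bigr)
 +O(\gamma\e^r),
\]
where $\chi=0$ unless case (a) occurs. The first term has integral zero over
each period, and $\ell_J^r\Lambda(b_i(t_J),\rho_J)\le\e^r\phi_i(t_J)$. Since
$b_i$ and $\phi_i$ are uniformly continuous,
\[
 |Y|\le C(\e/\gamma)^r,\qquad b_iY\le\e^r(\phi_i+C\gamma),\qquad
 \Bigl|\int_0^tY\Bigr|\le C\gamma\e^r .
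\]
Integration by parts gives
\[
 x_w(t)-x_{v_\e}(t)=\sum_{j=0}^{r-1}A^jB\,Y^{(r-1-j)}(t)
 +\int_0^te^{A(t-s)}A^rB\,Y(s)\,ds .
\]
One more integration by parts shows that the integral is $O(\gamma\e^r)$. By
\eqref{eq:order}, the terms with $j\le r-2$ do not affect $g_i$. Taylor's
formula and \eqref{eq:room} now yield
\begin{equation}\label{eq:almost}
 g_i(x_w)\le-\e^r(\vartheta-C\gamma),\qquad |x_w(T)-\zeta|\le C\gamma\e^r .
\end{equation}
Lemma~\ref{lem:trim} turns $w$ into $w_\e\in\U\cap\Pp$, with an $L^1$ change of
$O(\gamma\e^r)$. If $\gamma$ is small enough, $w_\e$ is feasible, and
\eqref{eq:room} and \eqref{eq:count} give the first assertion.

\emph{Step 4: ramps.}
Return to $w$. A \emph{pulse} is a maximal interval on which $w=1$ or on which
$w=-1$. There are at most $N(w)+1$ pulses. Call an end of a pulse \emph{free}
if it is a regular switching with no other switching of $w_+$ or $w_-$ within
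distance $4R\delta$. Since $\delta=o(\e)$, at most $C\gamma/\e$ ends are not
free.

Move each free end outward by $\kappa\delta/2$, move every other end inward by
$R\delta$, and discard the pulses that disappear. The new intervals $J'$ are at
least $R\delta$ apart. On each of them let
\[
 u(t)=\pm\min\bigl\{1,\ \omega(\operatorname{dist}(t,\partial J')/\delta)\bigr\},
\]
with the sign of the pulse, and let $u=0$ elsewhere. Subadditivity and
$\omega(R)=2$ give $u\in\Cc_\delta$. By \eqref{eq:room} and \eqref{eq:count},
\[
 \|u\|_0\le\|w\|_1+\kappa\delta\,(N(w)+1)
 \le V+\e^r\Bigl(D+\int F_\phi+C\gamma\Bigr).
\]
The function $u-w$ is supported within $\delta$ of the free ends and within
$(R+1)\delta$ of the other ends. By the definition of $\kappa$, its integral
around each free end is zero. Therefore
\[
 \sup_t\Bigl|\int_0^t(u-w)\Bigr|\le C\delta(1+\gamma/\e)\le C\gamma\e^r .
\]
It follows that $u\rightharpoonup u^*$ and, after integration by parts, that
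$|x_u-x_w|\le C\gamma\e^r$. So \eqref{eq:almost} also holds for $u$. For small
$\gamma$, Lemma~\ref{lem:trim} gives the required $u_\e$.
\end{proof}

\section{Proof of the limiting behavior}\label{app:final}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:shape}]
For the moment let $\Gamma$ denote the infimum in \eqref{eq:Gamma}, and write
$\kappa\delta=\e^{r+1}$. Proposition~\ref{prop:upper} gives
\begin{equation}\label{eq:limsup}
 \limsup_{\delta\to0}\e^{-r}(\Vc(\delta)-V)\le\tfrac{r+1}r\Gamma .
\end{equation}
Let $u_k\rightharpoonup u^*$ be as in Theorem~\ref{thm:shape}. By
\eqref{eq:limsup}, $\|u_k\|_0$ and $\|u_k\|_1$ tend to $V$. Let $w_k$ be given
by Lemma~\ref{lem:round}, so that $\|u_k-w_k\|_1\to0$. Let the measure $\nu_k$
put mass $\e_k/2$ at each end of each component counted in that lemma. Then
$\nu_k\ge\frac{\e_k}2|dw_k|$ and
\begin{equation}\label{eq:energy}
 \nu_k([0,T])+\e_k^{-r}(\|u_k\|_1-V)\le\e_k^{-r}(\|u_k\|_0-V)+2\e_k .
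\end{equation}
Proposition~\ref{prop:lower} with $a=1$ gives $u^*\in\F^*$ and
$\liminf_k\e_k^{-r}(\Vc(\delta_k)-V)\ge\frac{r+1}r\Gamma(u^*)$. Together with
\eqref{eq:limsup}, this shows that $\Gamma(u^*)=\Gamma$. Every sequence
$\delta_k\to0$ has a subsequence to which this applies, so
Theorem~\ref{thm:main} follows.

Let $\mu$ attain $\Gamma(u^*)$, and let $\nu$ be a weak$^*$ limit point of the
bounded sequence $\nu_k$. Take $a=1+s\psi$, with $\psi$ continuous and $|s|$
small. Proposition~\ref{prop:lower} and \eqref{eq:energy} give
\[
 \tfrac{r+1}r\Gamma+s\int\psi\,d\nu
 \ge\tfrac{r+1}r\int(1+s\psi)^{r/(r+1)}f_{u^*,\mu}\,dt ,
\]
with equality at $s=0$. Differentiating there gives $d\nu=f_{u^*,\mu}\,dt$.
Since $\e_km_k(J)=\nu_k(J)+O(\e_k)$, the pulse count converges as claimed.

Finally, $\|u_k\|_1\to\|u^*\|_1$. Lower semicontinuity on $J$ and on its
complement gives $\int_J|u_k|\to\int_J|u^*|$. Since $\|u_k\|_0-\|u_k\|_1\to0$,
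the measure of $J\cap\{u_k\ne0\}$ has the same limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pulses}]
By Proposition~\ref{prop:upper} and a diagonal argument, there are
$w_\e\in\F\cap\Pp$ with
\[
 \limsup_{\e\to0}\bigl[\e N(w_\e)+\e^{-r}(\|w_\e\|_1-V)\bigr]
 \le\tfrac{r+1}r\Gamma .
\]
Let $c$ be a limit point of $\e N(w_\e)$. Apply Proposition~\ref{prop:lower}
along a weakly convergent subsequence, with $u_k=w_k$ and a constant $a>0$.
This gives $(a-1)c\ge\frac{r+1}r(a^{r/(r+1)}-1)\Gamma$ for all $a$, so
$c=\Gamma$. Thus $\e N(w_\e)\to\Gamma$ and
$\limsup\e^{-r}(\|w_\e\|_1-V)\le\Gamma/r$. Take $\e=(\Gamma+\gamma)/N$ and then
let $\gamma\downarrow0$. We obtain $\limsup N^r(\Vp(N)-V)\le\Gamma^{r+1}/r$.

The lower bound is trivial if $\Gamma=0$. Otherwise, apply
Proposition~\ref{prop:lower} to controls that attain $\Vp(N)$ up to
$o(N^{-r})$, with $\e=\Gamma/N$ and $a=1$. The result is
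$\Gamma+\Gamma^{-r}\liminf N^r(\Vp(N)-V)\ge\frac{r+1}r\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clot}]
Theorem~\ref{thm:main} gives $\inf_\F\|u\|_0=V$. So the maximum hands-off
controls are exactly the LASSO controls with values in $\{0,\pm1\}$ a.e. Such a
control has $\Gamma(u^*)=0$, which proves (a).

For (b), suppose that $\Gamma(u^*)=0$. We show that $E=\{0<|u^*|<1\}$ is null.
Take $\mu\in\M$ and $p$ as in Lemma~\ref{lem:kkt}. Then $B^\top p=\pm1$ a.e.\
on $E$. The pointwise derivative of a function of bounded variation vanishes
a.e.\ on each level set. Almost everywhere on the part of $E$ where all
$\eta_i$ vanish, we have $\dot p=-A^\top p$, and hence successively
$(A^jB)^\top p=0$ for $j=1,\dots,n$. These vectors $A^jB$ span $\R^n$, so $p=0$
there, which contradicts $B^\top p=\pm1$. Thus at almost every point of $E$
some $\eta_i$ is positive. Since $Q=0$ a.e., the corresponding $b_i$ is zero.

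For an output bound, $b_i$ is a nonzero multiple of $c^\top A^{r-1}B\ne0$, so
$E$ is null. For the ball, we get $|x^*|=\theta$ and $B^\top x^*=0$ a.e.\ on
$E$. Let $\Pi$ be the orthogonal projection onto $B^\perp$. Then
$B^\top\dot x^*=0$, and so $\dot x^*=\Pi Ax^*$, a.e.\ on $E$. Put
$P_0(x)=|x|^2-\theta^2$ and $P_{j+1}(x)=\nabla P_j(x)^\top\Pi Ax$. By
induction, $P_j(x^*)=0$ a.e.\ on $E$ for all $j$. If $|E|>0$, analyticity gives
a point $x_0\in B^\perp$ with $|e^{s\Pi A}x_0|=\theta>0$ for all real $s$. This
requires an eigenvalue of $\Pi A|_{B^\perp}$ on the imaginary axis, which is
excluded.

For (c), compare $u_\lambda$ with $u^*$. Since $\|u_\lambda\|_1\ge V$,
optimality gives $\|u_\lambda\|_2\le\|u^*\|_2$. By the Cauchy--Schwarz
inequality, $V^2\le\|u_\lambda\|_1^2\le\|u_\lambda\|_0\,\|u^*\|_2^2$. Finally
$\|u^*\|_2^2<\|u^*\|_1=V$, because $0<|u^*|<1$ on a set of positive measure.
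\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Shift the jumps of $u^*$ by a small vector $s\in\R^m$. The terminal state is a
smooth function of $s$, with surjective derivative at $0$. Replace each jump by
a ramp, as at a free end in Step~4 of Proposition~\ref{prop:upper}. Each
replacement has integral zero and length $\delta$. So the terminal state
changes by $O(\delta^2)$, continuously in $s$. Brouwer's theorem restores it
with $|s|=O(\delta^2)$. The support then has length
$V+\frac12m\kappa\delta+O(\delta^2)$.

Conversely, let $u_\delta$ attain $\Vc(\delta)$. By uniqueness,
$u_\delta\rightharpoonup u^*$. Take small disjoint closed intervals $J_j$
centered at the $t_j$. As in the proof of Theorem~\ref{thm:shape}, the measure
of $J_j\cap\{u_\delta\ne0\}$ tends to $|J_j|/2$. For small $\delta$ it
therefore exceeds $\delta$, and $u_\delta$ has a zero in $J_j$. Each component
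$J$ of that set then has an end at which $u_\delta$ vanishes, so
$\int_J(1-|u_\delta|)\ge\frac\kappa2\min(|J|,\delta)$. Summing over the
components and over $j$ gives
$\|u_\delta\|_0\ge\|u_\delta\|_1+\frac12m\kappa\delta
\ge V+\frac12m\kappa\delta$.
\end{proof}

\end{document}
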